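# Convex Surrogates for Dynamic Treatment Regimes: The Exact Regret Constant and the Limits of Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex surrogate losses are the standard tool for learning a single decision rule. For a sequence of decisions, no convex surrogate that treats all stages at once has been known to be Fisher consistent, and Laha et al. (2024) suspected that none is. We determine the best linear regret bound that such a surrogate can have. For $T$ stages with $k_t$ actions at stage $t$, we construct a nonnegative convex loss, equal to one at the zero score, whose excess risk bounds the regret with constant
$$\Lambda=\sum_{t=1}^T\Big(1+\frac12+\dots+\frac1{k_t-1}\Big).$$
No convex loss with this normalization has a smaller constant, in any dimension and under any deterministic decoding. Infinitely differentiable losses come arbitrarily close. We then show that a smooth consistent convex loss of the usual symmetric margin type must be flat to infinite order at a tie, so it cannot be analytic. It can still be strictly convex, which corrects a published impossibility theorem.

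## 1 Introduction

A *dynamic treatment regime* is a sequence of $T$ rules, each of which selects an action from the history observed so far (Murphy, 2003). The learning task is to find a regime of maximal expected reward from logged trajectories. This is offline reinforcement learning with a finite horizon and no Markov assumption.

After importance weighting, the value of a regime is a weighted probability that it agrees with all $T$ logged actions. For $T=1$ this is weighted classification, and the indicator of agreement can be replaced by a convex loss without changing the optimal decisions.

For $T\ge2$, the familiar convex losses fail. The first action should be chosen according to the *best* reward available afterwards. Minimizing a typical convex loss over the later scores replaces this maximum by some other average of the rewards, and the first decision changes. Laha et al. (2024) asked whether any convex surrogate avoids this problem. The consistent simultaneous methods developed there and in Laha et al. (2025) require nonconvex optimization.

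We show that convex surrogates suffice, and we compute what convexity costs. Our losses pass one real number, the *budget*, from each stage to the next. The scores at a stage divide the budget among the actions, and the loss is an affine function of the budget left at the end of the logged trajectory.

### 1.1 Our contributions

- **Theorem 3.1: consistent convex losses for any number of stages and actions.** A piecewise linear loss bounds the regret by $\Lambda$ times its excess risk, and $C^\infty$ losses achieve any larger constant. For binary actions $\Lambda=T$, although there are $2^T$ action sequences. One convex program therefore learns all stages consistently (Corollary 3.4).

- **Theorem 3.2: the constant is exactly optimal.** The lower bound assumes no symmetry, smoothness, restriction on dimension, or existence of minimizers. It shows that the costs of the stages add.

- **Theorem 4.1: curvature obstructs consistency.** A convex loss with positive definite Hessian and attained optimal risks is inconsistent for $T\ge2$. For symmetric margin losses, the last-stage curvature at a tie must vanish to every order at which it is defined.

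- **Theorem 4.3: strict convexity does not.** We give a strictly convex, $C^\infty$, Fisher consistent loss for two binary stages. It is a counterexample to Theorem 1 of Laha et al. (2024) as stated.

### 1.2 Background

A trajectory is $(O_1,A_1,\dots,O_T,A_T,Y)$. Here $O_t$ is a Euclidean covariate vector, $A_t\in[k_t]$ is an action with $k_t\ge2$, and $Y$ is the total reward. Intermediate rewards are included among the covariates. The history at stage $t$ is $H_t=(O_1,A_1,\dots,O_t)$, and $\pi_t(a\mid H_t)=P(A_t=a\mid H_t)$.

We consider all distributions $P$ with $\mathbb EY<\infty$ for which $\pi_t\ge\nu$ and $Y\ge\nu$ for some $\nu>0$. Our negative results use only bounded rewards and uniformly random actions.

A *regime* $d$ consists of Borel maps $d_t$ from histories to $[k_t]$. Put
$$W=\frac{Y}{\prod_t\pi_t(A_t\mid H_t)},\qquad I_d=\prod_t\mathbb I\{A_t=d_t(H_t)\},\qquad V(d)=\mathbb E[WI_d].$$
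Under the usual causal assumptions, $V(d)$ is the expected reward of following $d$. The *regret* is $\mathrm{Reg}(d)=\sup_{d'}V(d')-V(d)$.

A *loss* is a function $L(v_1,\dots,v_T;a)\in[0,\infty)$ of scores $v_t\in\mathbb R^{n_t}$ and an action sequence $a$. It is *convex* if it is jointly convex in the scores, and *normalized* if $L(0;a)=1$ for all $a$. The treatment literature maximizes $-L$ and speaks of concave surrogates that are bounded above.

A loss comes with Borel *decoders*, which map $(v_1,\dots,v_t;a_1,\dots,a_{t-1})$ to $[k_t]$. Our constructions use $n_t=k_t$ and select a largest coordinate of $v_t$, with any fixed rule for ties. A *score function* $f$ consists of Borel maps $f_t(H_t)\in\mathbb R^{n_t}$, and the decoders turn it into a regime $d_f$. Define
$$R_L(f)=\mathbb E\big[W\,L(f_1(H_1),\dots,f_T(H_T);A)\big],\qquad \mathrm{Reg}_L(f)=R_L(f)-\inf_gR_L(g).$$

**Definition 1.1.** A loss is *Fisher consistent* if, for every $P$, $\mathrm{Reg}_L(f^n)\to0$ implies $\mathrm{Reg}(d_{f^n})\to0$. It has *regret constant* $C$ if $\mathrm{Reg}(d_f)\le C\,\mathrm{Reg}_L(f)$ for all $P$ and $f$.

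The following class was introduced by Wang and Scott (2024) for one stage and used by Laha et al. (2025) for treatment regimes.

**Definition 1.2.** A loss with $n_t=k_t$ is *permutation equivariant and relative margin-based* (PERM) if, at each stage, it is unchanged by adding a constant to all coordinates of $v_t$, and by relabeling $v_t$ and $a_t$ with the same permutation.

### 1.3 Related work

- **Surrogates for treatment regimes.** Zhao et al. (2015) proposed a backward method, which solves one classification problem per stage, and a simultaneous method based on a multivariate hinge loss. Laha et al. (2024) showed that this hinge loss is inconsistent. They also stated an impossibility theorem for smooth strictly convex losses and proved regret bounds for nonconvex ones. Laha et al. (2025) gave a negative result for convex PERM losses under regularity conditions, and characterized consistency for products of nonnegative single-stage surrogates.

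- **Linear regret bounds for one decision.** Every finite prediction problem has a consistent polyhedral surrogate (Finocchiaro et al., 2024), and such surrogates have linear regret bounds (Frongillo and Waggoner, 2021). Cao et al. (2025) and Mohri and Zhong (2026) obtain linear bounds for smooth convex losses. These results condition on a single input. They do not cover a first score that must be fixed before the later covariates are seen.

- **Techniques.** Dividing a quantity among the children of a history is the idea behind the sequence form of a game (von Stengel, 1996). Maxima of averaged margins over subsets of labels occur in Fathony et al. (2016) and Duchi et al. (2018). Wang and Scott (2024) write a vector as a point of a loss surface plus a multiple of the all-ones vector, as we do in (1). The harmonic sum in our lower bound arises as in the cup game of Dietz and Sleator (1987). Lemma D.1 perturbs a distribution while keeping a minimizer fixed, as do the dimension bounds of Ramaswamy and Agarwal (2016).

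### 1.4 Notations

We write $[k]=\{1,\dots,k\}$, $e_a$ for a basis vector, $\mathbf 1$ for the all-ones vector, $u(S)=\sum_{a\in S}u_a$, and $s_+=\max(s,0)$. Vector inequalities are coordinatewise. Let
$$\kappa_n=\sum_{i=1}^n\frac1i\quad(\kappa_0=0),\qquad \Lambda=\sum_t\kappa_{k_t-1},\qquad K=\prod_tk_t .$$

## 2 Nested losses

We first specify how one stage divides its budget. Think of $\Phi(u)$ as the budget needed to give $u_a$ to each action $a$.

**Definition 2.1 (Budget function).** A symmetric convex function $\Phi:\mathbb R^k\to\mathbb R$ with $\Phi(0)=0$ is a *$(B,\varepsilon)$-budget function*, where $B,\varepsilon>0$, if the following hold for all $u$, $a$ and $s\ge0$.

- (B1) $0\le\Phi(u+se_a)-\Phi(u)\le s$, and $\Phi(u+s\mathbf 1)\ge\Phi(u)+s$.
- (B2) $u_a\le\Phi(u)+B$.
- (B3) If $\Phi(u)\ge0$ and $u_a=\max_bu_b$, then $\Phi(u-\varepsilon e_a)\le\Phi(u)-\varepsilon$.

By (B1), for each score $v\in\mathbb R^k$ and budget $m\in\mathbb R$ there is a unique $\tau(v,m)$ with $\Phi(v-\tau(v,m)\mathbf 1)=m$. The *allocation* is
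$$U(v,m)=v-\tau(v,m)\mathbf 1.\tag{1}$$

**Definition 2.2 (Nested loss).** Let $\Phi_t$ be a $(B_t,\varepsilon)$-budget function on $\mathbb R^{k_t}$ with allocation $U^t$, and let $B=\sum_tB_t$. The associated *nested loss* is given by
$$m_0=0,\qquad m_t=U^t_{a_t}(v_t,m_{t-1}),\qquad L(v_1,\dots,v_T;a)=1-\frac{m_T}{B}.$$

**Proposition 2.3.** *A nested loss is nonnegative, convex, normalized and PERM.*

We use two budget functions. For $j\in[k]$ let $r(j)=j(\kappa_{k-1}-\kappa_{j-1})$, and define
$$\Phi^0(u)=\max_{\emptyset\ne S\subseteq[k]}\big\{u(S)-r(|S|)\big\}.$$
For $0<\delta<1/2$, let $\xi$ be a mean-zero random vector with a permutation-invariant $C^\infty$ density supported in $\{\|\xi\|_1\le\delta\}$. Define
$$\Phi^\delta(u)=\mathbb E\,\Phi^0(u+\xi)-\mathbb E\,\Phi^0(\xi).$$
Let $L^\delta$ be the nested loss that uses $\Phi^\delta$ at every stage, with the parameters below.

**Proposition 2.4.** *For $0\le\delta<1/2$, $\Phi^\delta$ is a $(\kappa_{k-1}+\delta,\,1-2\delta)$-budget function. The loss $L^0$ is piecewise linear. For $\delta>0$, the loss $L^\delta$ is $C^\infty$ and has a Lipschitz gradient.*

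Both propositions are proved in Appendix A.

**Example 2.5.** Let $v_{[1]}\ge\dots\ge v_{[k]}$ be the sorted scores. For $\Phi^0$,
$$\tau(v,m)=\max_{j\in[k]}\frac{v_{[1]}+\dots+v_{[j]}-m-r(j)}{j},$$
so evaluating $L^0$ takes one sort per stage. For binary actions, let $z_t$ be the score of the logged action minus the other score. Then
$$m_t=\min\Big\{m_{t-1}+1,\ \frac{m_{t-1}+z_t}{2},\ m_{t-1}+z_t+1\Big\},\qquad L^0=1-\frac{m_T}{T}.$$

## 3 The optimal regret constant

**Theorem 3.1.** *A nested loss has regret constant $B/\varepsilon$. In particular, $L^0$ has regret constant $\Lambda$, and $L^\delta$ has regret constant $(\Lambda+T\delta)/(1-2\delta)$. All these losses are Fisher consistent.*

*Proof.* Fix $f$ with finite risk, let $d=d_f$, and let $d'$ be any regime. We move $\varepsilon$ units of budget from the trajectories that follow $d$ to those that follow $d'$.

Let $m_t$ be the budgets under $f$, and put $u_t=U^t(f_t(H_t),m_{t-1})$. This is a function of $H_t$, and $d_t(H_t)$ indexes one of its largest coordinates. Let $J_t=\prod_{s\le t}\mathbb I\{A_s=d_s(H_s)\}$, define $J'_t$ likewise from $d'$, and set $J_0=J_0'=1$.

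If all coordinates of $u$ are negative, then $\Phi_t(u)<0$ by (B1). Since $\Phi_t(u_t)=m_{t-1}$, induction shows that $m_t\ge0$ whenever $J_t=1$.

Define a new score function by
$$f'_t(H_t)=u_t-\varepsilon J_{t-1}\,e_{d_t(H_t)}+\varepsilon J'_{t-1}\,e_{d'_t(H_t)} .$$
We claim that its budgets satisfy
$$m'_t\ge m_t+\varepsilon(J'_t-J_t).\tag{2}$$
This holds at $t=0$. Assume it at $t-1$. Applying (B3) to the subtracted term and (B1) to the added term gives
$$\Phi_t(f'_t)\le m_{t-1}-\varepsilon J_{t-1}+\varepsilon J'_{t-1}\le m'_{t-1}.$$
Thus $\tau(f'_t,m'_{t-1})\le0$, and so $U^t(f'_t,m'_{t-1})\ge f'_t$. Coordinate $A_t$ of this inequality is (2).

At $t=T$, multiply (2) by $W/B$ and take expectations:
$$\frac{\varepsilon}{B}\big(V(d')-V(d)\big)\le R_L(f)-R_L(f')\le\mathrm{Reg}_L(f).$$
Now take the supremum over $d'$. ∎

The matching lower bound is proved in Appendix B.

**Theorem 3.2.** *Let $L$ be a convex loss, with arbitrary score dimensions and decoders. If $L$ has regret constant $C$, then*
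$$C\cdot\frac1K\sum_aL(0;a)\ \ge\ \Lambda .$$
*Hence the smallest regret constant of a normalized convex loss is exactly $\Lambda$.*

**Remark 3.3.** Viewing the action sequences as $K$ classes and using the case $T=1$ gives only $\kappa_{K-1}$. For binary actions this is $T\ln2+O(1)$, whereas $\Lambda=T$. The exact bound uses the covariates that arrive between stages.

We record the consequence for learning. For each $t$, take a reproducing kernel Hilbert space $\mathcal H_t$ of Borel functions of the history, with kernel bounded by one. Let $f$ range over $\bigoplus_t\mathcal H_t^{k_t}$.

**Corollary 3.4.** *Suppose that $W\le\bar W$. One pass of projected stochastic subgradient descent on $R_{L^0}$ over the ball $\|f\|\le\rho$, using $n$ independent trajectories, gives an averaged iterate $\hat f$ with*
$$\mathbb E\,\mathrm{Reg}(d_{\hat f})\le\Lambda\inf_{\|f\|\le\rho}\mathrm{Reg}_{L^0}(f)+2\rho\bar W\sqrt{T/n}.$$
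*With Gaussian kernels and $\rho=n^{1/4}$, the right side tends to zero for every such $P$.*

The proof is in Appendix C.

## 4 Curvature and consistency

By Theorem 3.1, no degree of differentiability rules out a consistent convex loss. The next theorem, proved in Appendix D, explains why exponential, logistic and quadratic losses nevertheless fail.

**Theorem 4.1.** *Let $T\ge2$ and let $L$ be a convex loss with arbitrary decoders.*

1. *Suppose that each $L(\cdot\,;a)$ is $C^2$ with positive definite Hessian, and that $R_L$ has a minimizer for every $P$ with bounded reward. Then $L$ is not Fisher consistent.*
2. *Suppose that $L$ is PERM, Fisher consistent, and $C^r$ near the origin, where $r\ge2$. Put $\bar L(y)=\sum_{b}L(0,\dots,0,y;a_1,\dots,a_{T-1},b)$. Then*
$$\bar L(y)-\bar L(0)=o(\|y\|^r)\quad\text{as }y\to0.$$
*In particular, the Hessian of $L$ in the last score vanishes at the origin. Moreover, $L$ is not real analytic.*

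**Remark 4.2.** Part 1 needs the existence of minimizers. Append a coordinate $w$ to the last score, let the decoder ignore it, and add $\exp(\sum_t\|v_t\|^2-w)$ to $L^\delta$ with $\delta>0$. The new loss has a positive definite Hessian. It dominates $L^\delta$ and has the same optimal risk, so it is consistent.

A strictly convex function can be flat to infinite order at one point, and this leaves room for consistency. For two binary stages, code the actions by $\pm1$ and decode scalar scores by their signs. A zero score is decoded as either action, as in the regimes induced by scores in Laha et al. (2024, 2025). If zero scores were instead counted as errors, convex margin losses would already fail for $T=1$.

**Theorem 4.3.** *There is a strictly convex $C^\infty$ function $\varphi:\mathbb R^2\to[0,\infty)$ such that $L(x,y;a_1,a_2)=\varphi(a_1x,a_2y)$ is Fisher consistent. Its Hessian is positive definite everywhere except at the origin.*

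The function is given explicitly in Appendix E.

**Remark 4.4.** Theorem 1 of Laha et al. (2024) states that a surrogate $\psi(a_1x,a_2y)$ cannot be Fisher consistent if $\psi$ is closed, strictly concave, bounded above and $C^2$, with continuously differentiable mixed derivative. The function $\psi=-\varphi$ meets all these conditions. By Theorem 4.1, their conclusion does hold for finite $\psi$ whose Hessian at the origin is nonsingular. It also holds for analytic $\psi$, which covers the examples they list.

## 5 Discussion and Future Directions

All stages of a treatment regime can be learned consistently by minimizing one convex risk. The best regret constant is a sum of harmonic numbers, one per stage. Smoothness costs arbitrarily little, provided that the loss is flat at ties.

- **Restricted score classes.** The proof of Theorem 3.1 uses scores that remember whether the earlier actions followed a given regime. For linear or Markov scores, the approximation term in Corollary 3.4 need not vanish.

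- **Sample complexity.** The regret constant is linear in $T$, but the importance weights can still be exponential in $T$. We do not claim that the rate in Corollary 3.4 is optimal.

- **Strict convexity.** Theorem 4.3 covers two binary stages. We do not know whether smooth, consistent PERM losses that are strictly convex in the margins exist for all $T$ and $k_t$.

## References

- Y. Cao, H. Bao, L. Feng, and B. An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. arXiv:2505.09432, 2025.
- P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. *STOC*, 1987.
- J. Duchi, K. Khosravi, and F. Ruan. Multiclass classification, information, divergence and surrogate risk. *Annals of Statistics*, 2018.
- R. Fathony, A. Liu, K. Asif, and B. Ziebart. Adversarial multiclass classification: A risk minimization perspective. *NeurIPS*, 2016.
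- J. Finocchiaro, R. Frongillo, and B. Waggoner. An embedding framework for the design and analysis of consistent polyhedral surrogates. *JMLR*, 2024.
- R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.
- N. Laha, A. Sonabend-W, R. Mukherjee, and T. Cai. Finding the optimal dynamic treatment regimes using smooth Fisher consistent surrogate loss. *Annals of Statistics*, 2024. Statements are quoted from arXiv:2111.02826.
- N. Laha, N. Chapagain, V. Cicherski, and A. Sonabend-W. On Fisher consistency of surrogate losses for optimal dynamic treatment regimes with multiple categorical treatments per stage. arXiv:2505.17285, 2025.
- M. Mohri and Y. Zhong. Linear-core surrogates: Smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.
- S. Murphy. Optimal dynamic treatment regimes. *JRSS B*, 2003.
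- H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.
- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.
- B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 1996.
- Y. Wang and C. Scott. Unified binary and multiclass margin-based classification. *JMLR*, 2024.
- Y.-Q. Zhao, D. Zeng, E. Laber, and M. Kosorok. New statistical learning methods for estimating optimal dynamic treatment regimes. *JASA*, 2015.

## Appendix A. Properties of nested losses

**Lemma A.1.** *Each $U_a$ is jointly concave, is nondecreasing in $m$, and satisfies*
$$|U_a(v,m)-U_a(v',m')|\le2\|v-v'\|_\infty+|m-m'|.$$

*Proof.* We have $\tau(v,m)\le s$ if and only if $\Phi(v-s\mathbf 1)\le m$. So $\tau$ has a convex epigraph and is nonincreasing in $m$.

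Take $s=\tau(v,m)+\|v-v'\|_\infty+|m-m'|$. By (B1), $\Phi(v'-s\mathbf 1)\le m-|m-m'|\le m'$, and hence $\tau(v',m')\le s$. Exchange the two points and use (1). ∎

**Proof of Proposition 2.3.** By Lemma A.1 and induction, $m_t$ is concave in the scores. By (B2), $m_t\le m_{t-1}+B_t$, so $L\ge0$. Since $U(0,0)=0$, the loss is normalized. The allocation is unchanged by adding a multiple of $\mathbf 1$ to $v$, and it commutes with permutations because $\Phi$ is symmetric. Thus $L$ is PERM. ∎

**Lemma A.2.** *Let $0\le\delta<1/2$ and $\varepsilon=1-2\delta$. If $\Phi^0(u)\ge-2\delta$ and $u_a\ge\max_bu_b-\delta$, then $\Phi^0(u-\varepsilon e_a)\le\Phi^0(u)-\varepsilon$.*

*Proof.* In the maximum defining $\Phi^0$, the terms with $a\in S$ decrease by $\varepsilon$. Suppose that $a\notin S$ and $|S|=j$. Since $u(S)\le j(u_a+\delta)$,
$$u(S)\le\frac j{j+1}\big(u(S\cup\{a\})+\delta\big)\le\frac j{j+1}\big(\Phi^0(u)+r(j+1)+\delta\big).$$
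The definition of $r$ gives $\frac j{j+1}r(j+1)=r(j)-1$. Therefore
$$u(S)-r(j)\le\Phi^0(u)-1+\frac{j\delta-\Phi^0(u)}{j+1}\le\Phi^0(u)-1+2\delta.\qquad∎$$

**Proof of Proposition 2.4.** The function $\Phi^0$ is symmetric and convex. It vanishes at $0$ because $r\ge0$ and $r(k)=0$. Every affine term satisfies (B1), so their maximum does too. Singletons give (B2), and Lemma A.2 with $\delta=0$ gives (B3). Example 2.5 shows that $L^0$ is piecewise linear.

Now let $\delta>0$. Symmetry, convexity and (B1) pass to $\Phi^\delta$ by averaging. By (B1), $\Phi^0$ is $1$-Lipschitz in $\|\cdot\|_1$. Together with Jensen's inequality, this gives
$$0\le\mathbb E\,\Phi^0(u+\xi)-\Phi^0(u)\le\delta .$$
Hence $|\Phi^\delta-\Phi^0|\le\delta$, which proves (B2).

If $\Phi^\delta(u)\ge0$ and $u_a$ is maximal, then $u+\xi$ satisfies the hypotheses of Lemma A.2 for every $\xi$ in the support. Averaging its conclusion proves (B3).

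Finally, $\Phi^\delta$ is $C^\infty$ with bounded derivatives of every positive order, and its derivative along $\mathbf 1$ is at least one. By the implicit function theorem, $\tau$ is $C^\infty$ with bounded first and second derivatives. The chain rule gives the same for $L^\delta$. ∎

## Appendix B. Proof of Theorem 3.2

Some pairs $(P,f)$ have positive regret, so $C>0$. Replacing $L$ by $CL$, we assume that $C=1$.

### B.1 Two operations on loss vectors

Let the covariates be uniform on $\{0,1\}$ and the actions uniform, all independent. Let $\Omega$ be the finite set of sequences $(o_1,a_1,\dots,o_T,a_T)$. A score function has a loss vector $\ell_f\in[0,\infty)^\Omega$, and a regime has an indicator vector $I_d\in\{0,1\}^\Omega$.

The set
$$\mathcal S_0=\{\ell\in\mathbb R^\Omega:\ell\ge\ell_f\text{ for some }f\}$$
is convex because $L$ is. Let $\mathcal S$ be its closure in the compact space $[0,\infty]^\Omega$. We say that $d$ *labels* $\ell\in\mathcal S$ if $\ell=\lim_n\ell^n$, where $\ell^n\in\mathbb R^\Omega$, $\ell^n\ge\ell_{f^n}$ and $d_{f^n}=d$. There are finitely many regimes on these histories, so every $\ell\in\mathcal S$ has a label.

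**Lemma B.1 (Exchange).** *If $d$ labels $\ell$, then $\ell+\theta(I_d-I_{d'})\in\mathcal S$ for every regime $d'$ and every $\theta\in[0,1]$.*

*Proof.* For any $w\in(0,\infty)^\Omega$, we can choose the rewards so that $V(d)=\langle w,I_d\rangle$ and $R_L(f)=\langle w,\ell_f\rangle$. The regret bound then gives
$$\langle w,\ \ell_f+I_{d_f}-I_{d'}\rangle\ge\inf_{\ell\in\mathcal S_0}\langle w,\ell\rangle.\tag{3}$$

Suppose that $\ell_f+I_{d_f}-I_{d'}$ lies outside the Euclidean closure of $\mathcal S_0$. Strict separation gives a vector $w$ that violates (3). We have $w\ge0$ because $\mathcal S_0$ is closed upwards. Since $\mathcal S_0$ lies in the nonnegative orthant, $w+\eta\mathbf 1$ also violates (3) for small $\eta>0$. This is a contradiction.

So the lemma holds, with the Euclidean closure, for $\ell=\ell_f$, $d=d_f$ and $\theta=1$. Convexity gives all $\theta$. Adding nonnegative vectors and taking limits gives all $\ell$. ∎

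Fix a stage $t$, and consider the sequences whose covariates vanish at all other stages. Write them as $(p,o,c)$, with *prefix* $p=(a_1,\dots,a_{t-1})$, covariate $o=o_t$, and *continuation* $c=(a_t,\dots,a_T)$. A regime follows exactly two of these sequences, namely $(p,0,c_0)$ and $(p,1,c_1)$ for some $p,c_0,c_1$. Call $(p,c_0,c_1)$ its *type*. Every triple is the type of some regime.

**Lemma B.2 (Copying).** *Let $\iota_p$ reset $o_t$ to zero in sequences with action prefix $p$, and fix all other sequences. If $\ell\in\mathcal S$, then $\ell\circ\iota_p\in\mathcal S$. If $\ell$ has a label of type $(p,c_0,c_1)$, then $\ell\circ\iota_p$ has a label of type $(p,c_0,c_0)$.*

*Proof.* The map $\iota_p$ acts on histories and does not change those before stage $t$. So $f\circ\iota_p$ is a score function. Its loss vector is $\ell_f\circ\iota_p$. Its regime is $d_f\circ\iota_p$, because the decoders see covariates only through scores. Pass to limits. ∎

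The same argument shows that $\mathcal S$ is invariant under flipping $o_t$.

### B.2 The gain from removing one continuation

For $j\in[k_t]$, define
$$\gamma_{t,j}=\min\ \operatorname{avg}_p\ \frac1j\sum_{c\in S_p}\ell(p,0,c).$$
The average is over all prefixes. The minimum is over $\ell\in\mathcal S$ and over all choices of a set $S_p$ of $j$ continuations for each $p$. It is finite, and it is attained by compactness.

**Lemma B.3.** *For $2\le j\le k_t$, we have $\gamma_{t,j}\ge\gamma_{t,j-1}+\frac1{j-1}$.*

*Proof.* Consider $\ell\in\mathcal S$ together with sets $S_p$ of $j$ continuations and sets $S'_p$ of $j-1$ continuations. Put
$$G_p=\sum_{c\in S_p}\ell(p,0,c),\qquad N_p=\sum_{c\in S'_p}\ell(p,1,c),\qquad D_p=\frac{G_p}j-\frac{N_p}{j-1}.$$
Choose $\ell$ and the sets to minimize, in lexicographic order,
$$\text{(i) }\sum_pG_p,\qquad\text{(ii) }\sum_pN_p,\qquad\text{(iii) }\sum_pD_p^2,\qquad\text{(iv) }\sum_p\sum_{c\in S_p}\ell(p,0,c)^2 .$$

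Such a choice exists. The first two objectives are continuous maps into $[0,\infty]$ on a compact set. Among the minimizers of (i), objective (ii) can be made finite by copying under every prefix and taking $S'_p\subset S_p$. The last two objectives are then finite and continuous on the remaining compact set.

Let $d$ label $\ell$, and let $(p^*,c_0,c_1)$ be its type. An exchange raises the losses on the sequences followed by $d$ and lowers those on the sequences followed by $d'$.

*Step 1: $c_0\in S_{p^*}$ and $c_1\in S'_{p^*}$.* If $c_0\notin S_{p^*}$, an exchange with type $(p^*,c,c_1)$ for $c\in S_{p^*}$ lowers (i). If $c_1\notin S'_{p^*}$, an exchange with type $(p^*,c_0,c')$ for $c'\in S'_{p^*}$ preserves (i) and lowers (ii).

*Step 2: $D_{p^*}\le D_p$ for every $p$.* For $p\ne p^*$, exchange with type $(p,c,c')$, where $c\in S_p$ and $c'\in S'_p$. Both $G_{p^*}$ and $N_{p^*}$ rise by $\theta$, while $G_p$ and $N_p$ fall by $\theta$. So (i) and (ii) are preserved. The number $D_{p^*}$ falls by $\theta/(j(j-1))$, and $D_p$ rises by the same amount. If $D_{p^*}>D_p$, a small $\theta$ lowers (iii).

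*Step 3: $\ell(p^*,0,c_0)\ge G_{p^*}/j$.* Otherwise some $c\in S_{p^*}$ has $\ell(p^*,0,c)>\ell(p^*,0,c_0)$. A small exchange with type $(p^*,c,c_1)$ preserves (i)–(iii) and lowers (iv).

*Step 4: $D_{p^*}\ge1/(j-1)$.* Copy under $p^*$, which gives a vector with a label of type $(p^*,c_0,c_0)$. Exchange it, with $\theta=1$, with type $(p^*,c_0,c)$ for some $c\in S_{p^*}\setminus\{c_0\}$. Then replace $S'_{p^*}$ by $S_{p^*}\setminus\{c_0\}$. No $G_p$ changes, and no $N_p$ with $p\ne p^*$ changes. Minimality of (ii) and Step 3 give
$$N_{p^*}\le G_{p^*}-\ell(p^*,0,c_0)-1\le\frac{j-1}{j}G_{p^*}-1,$$
which is the claim.

By Steps 2 and 4, $D_p\ge1/(j-1)$ for *every* prefix. The average of $G_p/j$ equals $\gamma_{t,j}$. The average of $N_p/(j-1)$ is at least $\gamma_{t,j-1}$, by invariance under flipping $o_t$. ∎

### B.3 Conclusion

Lemma B.3 gives $\gamma_{t,k_t}\ge\gamma_{t,1}+\kappa_{k_t-1}$.

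For $t\ge2$, a choice of one continuation for each prefix of length $t-1$ determines $k_{t-1}$ continuations for each prefix of length $t-2$. Both averages are over the same sequences, all with zero covariates. Hence $\gamma_{t,1}\ge\gamma_{t-1,k_{t-1}}$.

Since $\gamma_{1,1}\ge0$, we obtain $\gamma_{T,k_T}\ge\Lambda$. The zero score function shows that $\gamma_{T,k_T}\le K^{-1}\sum_aL(0;a)$. ∎

## Appendix C. Proof of Corollary 3.4

By Lemma A.1, the final budgets of $f$ and $g$ differ by at most
$$2\sum_t\|f_t(H_t)-g_t(H_t)\|_\infty\le2\sqrt T\,\|f-g\|.\tag{4}$$
So $\Lambda WL^0=W(\Lambda-m_T)$ is convex and $G$-Lipschitz in $f$, with $G=2\bar W\sqrt T$.

For a convex $G$-Lipschitz loss, run projected stochastic subgradient descent from $0$ with step size $\rho/(G\sqrt n)$. The averaged iterate has expected risk within $\rho G/\sqrt n$ of the optimum on the ball (Shalev-Shwartz and Ben-David, 2014, Theorem 14.8 and §14.4.1). Theorem 3.1 now gives the inequality.

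For the limit, let $f$ be any score function with finite risk. Replacing $f_t$ by its allocation $u_t$ does not change the loss. Since $W\ge\nu$, the variable $m_T$ is integrable. So is $m_t$, because $m_T-\Lambda\le m_t\le\Lambda$. As $m_t$ is coordinate $A_t$ of $u_t$ and $\pi_t\ge\nu$, the vector $u_t$ is integrable.

A Gaussian kernel space is dense in $L^1$ of every finite Borel measure on a Euclidean space (Steinwart and Christmann, 2008, Theorem 4.63). The left side of (4) then shows that the approximation term vanishes as $\rho\to\infty$. ∎

## Appendix D. Proof of Theorem 4.1

Let the actions be uniformly random, and let the covariates before stage $T$ be constant. After the prefix $p=(a_1,\dots,a_{T-1})$, draw $O_T=z\in[-\eta,\eta]$ from a density $\rho_p$. Give the last action $b$ the reward $q_b(z)$, where
$$q(z)=(1+s(z),1,\dots,1)$$
and $s$ is continuous with $|s|\le1/2$.

A score function now consists of a finite vector $x$, which lists all scores before stage $T$, and of last-stage functions $y_p(z)$. Let $x_p$ denote the scores along $p$. Then
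$$R_L=\sum_p\int F_p(x,y_p(z),z)\,\rho_p(z)\,dz,\qquad F_p(x,y,z)=\sum_bq_b(z)L(x_p,y;p,b).$$

**Lemma D.1.** *Let $L$ be convex and Fisher consistent. Fix $x$ and continuous functions $y_p$ such that $L$ is $C^1$ near every point $(x_p,y_p(z))$. Put $g_p(z)=\nabla_xF_p(x,y_p(z),z)$, and suppose that*
$$\nabla_yF_p(x,y_p(z),z)=0\ \text{ for all }p,z,\qquad\sum_p\int g_p(z)\,dz=0.\tag{5}$$
*If $p^*$ is the prefix decoded from $x$, then $s_+$ is a linear combination of $1$ and the coordinates of $g_{p^*}$.*

*Proof.* Let $h$ be the component of $s_+$ orthogonal to these functions in $L^2[-\eta,\eta]$. It is continuous. Suppose that $h\neq0$. Take $\rho_{p^*}=1/(2\eta)-\theta h$, which is a density for small $\theta>0$, and let the other densities be uniform.

Then $\sum_p\int g_p\rho_p=0$. Integrating the tangent inequality for the convex functions $F_p(\cdot,\cdot,z)$ shows that $(x,y)$ minimizes $R_L$. Its regime has value at most
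$$1+\int s_+\rho_{p^*}=1+\frac1{2\eta}\int s_+-\theta\int h^2 .$$
Any other prefix, followed by the best last action, has value $1+\frac1{2\eta}\int s_+$. This contradicts consistency. ∎

**Proof of part 1.** Take $s(z)=z$, $\eta=1/2$ and uniform densities, and let $(x,y)$ minimize $R_L$. For almost every $z$, $y_p(z)$ minimizes $F_p(x,\cdot,z)$. Otherwise some fixed rational vector would do better on a set of positive measure.

A strictly convex function with a minimizer is coercive. Since $L\ge0$ and $q_b(z)\in[1/2,3/2]$, the function $F_p(x,\cdot,z)$ is coercive for every $z$. We may therefore take $y_p(z)$ to be its unique minimizer for every $z$. By the implicit function theorem, $y_p$ is $C^1$, and so is $g_p$.

Optimality gives (5). If $L$ were consistent, Lemma D.1 would make $z_+$ a $C^1$ function, which it is not. ∎

**Proof of part 2.** The PERM property has three consequences.

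- (a) $L(0,y;p,b)$ does not depend on $p$. The function $\bar L$ is convex, symmetric and invariant along $\mathbf 1$, so it is minimized at $0$.
- (b) At $y=ze_1$, the gradients of $\bar L$ and of $L(0,\cdot\,;p,1)$ are orthogonal to $\mathbf 1$ and have equal coordinates $2,\dots,k_T$. A linear combination of them therefore vanishes if its first coordinate does.
- (c) If the rewards, densities and last-stage scores do not depend on $p$, the gradient of $R_L$ in $x$ vanishes at $x=0$. Indeed, with the other earlier scores at zero, $R_L$ is symmetric and invariant along $\mathbf 1$ as a function of the score at any one earlier history.

Put $S(z)=\bar L(ze_1)$ and $\alpha(z)=L(0,ze_1;p,1)$. We first show that $\alpha'(0)\ne0$. Otherwise (b) and equivariance give $\nabla_yL(0;p,b)=0$ for all $b$. By (c) and convexity, the zero score function then minimizes $R_L$ whenever the reward depends only on the last action. Such a reward can make the decoded last action suboptimal, contradicting consistency.

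For small $\eta$, define
$$s(z)=-S'(z)/\alpha'(z),\qquad x=0,\qquad y_p(z)=ze_1 .$$
Here $s(0)=0$ by (a). Since $F_p(0,y,z)=\bar L(y)+s(z)L(0,y;p,1)$, facts (b) and (c) give (5). Both $s$ and $g_p$ are $C^{r-1}$, so $s_+$ is $C^{r-1}$ by Lemma D.1.

By (a), $zS'(z)\ge0$. Thus $s_+$ equals $0$ on one side of the origin and equals $s$ on the other. All derivatives of $s$ at $0$ up to order $r-1$ must vanish. It follows that $S(z)-S(0)=o(|z|^r)$.

Every $y$ is a convex combination of the points $\pm\|y\|_1e_b$. Therefore
$$0\le\bar L(y)-\bar L(0)\le\max_\pm S(\pm\|y\|_1)-S(0)=o(\|y\|^r).$$
The Hessians of the convex summands of $\bar L$ add to zero at the origin, so each of them vanishes.

If $L$ were analytic, this would hold for every $r$, and $S$ would be constant on $\mathbb R$. Its convex summands would then be affine. Being nonnegative, they would be constant, contradicting $\alpha'(0)\ne0$. ∎

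## Appendix E. Proof of Theorem 4.3

Let $\chi(s)=e^{-1/s}$ for $s>0$, and let $\chi(s)=0$ otherwise. Let $\sigma$ vanish on $(-\infty,0]$ and satisfy $\sigma''=\chi$, so that $\sigma$ grows quadratically. Let $\beta\ge0$ be an even, compactly supported $C^\infty$ function with $\beta(z)=z^2$ for $|z|\le2$. Put $m(x)=1-e^{-x}$ and
$$\varphi_0(m,z)=\sigma(z-m)+\sigma(-z-m)-\frac{m+z}2,$$
$$\varphi(x,z)=\varphi_0(m(x),z)+x^2+\delta\,\chi(x)\beta(z)+C_0 .$$

The function $\varphi_0$ decreases in $m$, and $m(x)<1$. Also $\varphi_0(1,z)\to\infty$ as $|z|\to\infty$. So $\varphi$ is coercive, and we can choose $C_0$ such that $\varphi(x,z)\ge x^2$.

**Lemma E.1.** *For small $\delta>0$, the Hessian of $\varphi$ is positive definite away from the origin. Hence $\varphi$ is strictly convex.*

*Proof.* We have $\partial_m\varphi_0<0$ and $m''<0$. So the Hessian form of $\varphi_0(m(x),z)+x^2$ in the direction $(\xi,\zeta)$ is at least
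$$2\xi^2+\chi(z-m)(\zeta-m'\xi)^2+\chi(-z-m)(\zeta+m'\xi)^2.\tag{6}$$

If $x\le0$, the term $\delta\chi\beta$ has zero Hessian. Away from the origin we have $|z|-m>0$, so (6) is positive definite.

If $x>0$ and $|z|\ge2$, then $\chi(|z|-m)\ge1/e$ and $0<m'\le1$. So (6) is uniformly positive definite on this region, while the Hessian of $\delta\chi\beta$ is uniformly $O(\delta)$.

If $x>0$ and $|z|\le2$, the Hessian form of $\varphi$ is at least
$$2\xi^2+\delta\big(\chi''z^2\xi^2+4\chi'z\xi\zeta+2\chi\zeta^2\big)\ \ge\ \Big(2-4\delta|\chi''|-16\delta\frac{(\chi')^2}{\chi}\Big)\xi^2+\delta\chi\zeta^2,$$
where $\chi$ and its derivatives are evaluated at $x$. Both $\chi''$ and $(\chi')^2/\chi=x^{-4}e^{-1/x}$ are bounded. So this form is positive definite for small $\delta$. ∎

Fix such a $\delta$. For a nonzero $q=(q_+,q_-)\ge0$, write $|q|=q_++q_-$ and
$$F(x,y,q)=q_+\varphi(x,y)+q_-\varphi(x,-y),\qquad G(x,q)=\min_yF(x,y,q).$$
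By strict convexity and coercivity, the minimizer is unique and continuous in $(x,q)$. Thus $G$ is convex and $C^1$ in $x$, and $\partial_xG$ equals $\partial_xF$ at the minimizer. By homogeneity, $G$ and $\partial_xG$ are $O(|q|)$ uniformly for bounded $x$.

**Lemma E.2.** *We have $\partial_yF(x,0,q)=-(q_+-q_-)/2$ for all $x$, and $\partial_xG(0,q)=-\max(q_+,q_-)$.*

*Proof.* The first identity follows from $\partial_z\varphi(x,0)=-1/2$. For the second, note that
$$F(0,y,q)=|q|\big(\sigma(|y|)+C_0\big)-(q_+-q_-)y/2 .$$
Its minimizer satisfies $\sigma'(|y|)=|q_+-q_-|/(2|q|)$. Since $\partial_x\varphi(0,z)=-\sigma'(|z|)-1/2$, we obtain
$$\partial_xG(0,q)=-\frac{|q_+-q_-|+|q|}{2}=-\max(q_+,q_-).\qquad∎$$

We now prove consistency. Fix $P$ and let $Q_b=\mathbb E[Y\mid H_2,A_2=b]$. Then $|Q|$ is integrable and at least $2\nu$. Using regular conditional distributions, define
$$V_a(H_1)=\mathbb E\big[\max_bQ_b\mid H_1,A_1=a\big],\qquad M(x,H_1)=\sum_{a=\pm1}\mathbb E\big[G(ax,Q)\mid H_1,A_1=a\big].$$
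Almost surely, $M(\cdot,H_1)$ is finite, convex, differentiable and coercive. By Lemma E.2,
$$\partial_xM(0,H_1)=-(V_+-V_-).\tag{7}$$

The smallest minimizer of $M(\cdot,H_1)$ is measurable, so $\inf_f R_L(f)=\mathbb E\min_xM(x,H_1)$. Consequently,
$$\mathrm{Reg}_L(f)=\mathbb E\Big[M(f_1,H_1)-\min_xM(x,H_1)\Big]+\mathbb E\,\frac{F(A_1f_1,f_2,Q)-G(A_1f_1,Q)}{\pi_1(A_1\mid H_1)} .$$
Suppose that $\mathrm{Reg}_L(f^n)\to0$. Every subsequence has a further subsequence along which both nonnegative integrands tend to zero almost surely. We work along that further subsequence, at a trajectory where this convergence holds.

By coercivity, $f_1^n(H_1)$ is bounded. If $V_+\ne V_-$, then (7) shows that $M\ge M(0,H_1)>\min_xM$ on the closed half-line of the wrong sign. So the first action is eventually optimal.

If $Q_+\ne Q_-$, then Lemma E.2 shows that on the closed half-line of the wrong sign,
$$F(x,y,Q)-G(x,Q)\ge F(x,0,Q)-G(x,Q)>0 .$$
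The middle expression is continuous in $x$, and $A_1f_1^n$ is bounded. So the second action is eventually optimal as well.

Finally,
$$\mathrm{Reg}(d)=\mathbb E\big[\max_aV_a-V_{d_1}\big]+\mathbb E\,\frac{\mathbb I\{A_1=d_1\}\,(\max_bQ_b-Q_{d_2})}{\pi_1(A_1\mid H_1)} .$$
Dominated convergence gives $\mathrm{Reg}(d_{f^n})\to0$ along the further subsequence. The first subsequence was arbitrary, so the whole sequence converges. ∎
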